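\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{asp}{Assumption}

\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\hTh}{\hat{\boldsymbol{\Theta}}}
\newcommand{\hbe}{\hat{\boldsymbol{\beta}}}
\newcommand{\hH}{\hat{\mathbf{H}}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\mb}{\mathbf}

\title{A Short Convergence Proof for\\ Differentially Private Two-Stage Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Jin, Balasubramanian and Lai bounded the error of a \emph{differentially private} two-stage gradient method for \emph{instrumental variable regression} (IVaR). We give a short proof of a stronger bound, using one textbook concentration inequality and two scalar recursions. The new bound has no sampling term, saves a factor $\sqrt p$ in the privacy term, where $p$ is the number of regressors, and needs fewer samples. The original statement leaves out a logarithm that its proof discards and a condition on the second-stage privacy budget that its proof uses. We keep both, and show that the statement is false if either is left out. We also bound the error when that condition fails.
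\end{abstract}

\section{Introduction}

When a hidden confounder affects both the regressors and the outcome, least squares does not recover the causal coefficient $\be$. Two-stage least squares (2SLS) repairs this by first predicting the regressors from instruments. For sensitive data, Liang, Jin, Balasubramanian and Lai \cite{ljbl} proposed \texttt{DP-2S-GD}, which runs clipped, noisy gradient descent on both stages at once. Their main result, \cite[Theorem 3.1]{ljbl}, bounds the distance from the last iterate to the 2SLS estimator.

The second-stage objective moves with the noisy first-stage iterate, so its gradient step need not contract at first. The proof in \cite{ljbl} splits the run at a burn-in time, controls the spectra and products of time-varying matrices, and unrolls both recursions a second time to rule out clipping. It rests on nine supporting lemmas. We ask:
\begin{center}
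\emph{Can one elementary estimate give both the absence of clipping and the convergence rate?}
\end{center}
It can. We compare the second-stage gradient with its value at the exact first-stage solution. The difference is controlled by the first-stage error, which is a summable sequence plus small noise. This keeps the iterates bounded. Bounded iterates are not clipped, and their errors obey a linear recursion.

Our \textbf{contributions} are as follows.
\begin{itemize}
\item We prove a sharper error bound for the same algorithm (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}, and it uses no lemma of \cite{ljbl}.
\item We deduce the theorem of \cite{ljbl}, with its contraction rate and its full range of step sizes (Corollary~\ref{cor:orig}). The logarithm dropped in \cite{ljbl} is restored, and the hypothesis of its no-clipping lemma is made explicit.
\item We show that both corrections are necessary (Appendix~\ref{app:lower}), and we bound the error for the smaller budgets that the original proof does not reach (Appendix~\ref{app:small}). Neither argument is needed for Theorem~\ref{thm:main}.
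\end{itemize}

\subsection{Related work}

\textbf{Two-Stage Gradient Descent.} The closest work is \cite{ljbl}, and we know of no other proof of its theorem. For a fixed dataset, without noise or clipping, Liang, Balasubramanian and Lai \cite[Theorem 3.1]{lbl} had already shown geometric convergence to the 2SLS estimator.

\textbf{Private Gradient Descent for Regression.} For ordinary least squares, Brown et al.\ \cite{brown} analyze the unclipped iteration and couple it to the clipped one through shared noise. We use this device, as does \cite{ljbl}. Song et al.\ \cite{song} showed that clipping a convex generalized linear loss amounts to Huberizing it, and Asi, Liu and Tian \cite[Section 6]{asi} showed that clipped steps for such losses keep their contraction property. We use the quadratic case in Appendix~\ref{app:small}, together with a drift argument of the classical kind \cite{hajek}.

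\textbf{Cascaded Systems.} The algorithm is a cascade: one stable system drives another. Proving boundedness from a summable driving term, and then convergence from boundedness, is a standard strategy in control theory \cite{panteley,loria}. Our proof applies it through a discrete Gr\"onwall inequality.

\medskip
\noindent\textit{Notations:}\quad $\|\cdot\|$ is the Euclidean or spectral norm. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $\|\be\|$, $\|\Th\|$, $\sigma_{\min}(\Th)$, $\sigma_z,\sigma_1,\sigma_2$, on the fixed step sizes (as in \cite[Remark 3.3]{ljbl}), and on the fixed numbers $r$ and $\epsilon$ below. They never depend on $n,p,q,T,\rho_1,\rho_2$ or $\tau$.

\section{Preliminaries}

\subsection{Privacy notions}

A mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) \cite{bun} if, for every $a>1$, its output distributions on two datasets differing in one entry have R\'enyi divergence of order $a$ at most $\rho a$. Privacy enters our analysis only through the noise scales in \eqref{eq:par}.

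\subsection{IVaR Model and Assumptions}

The rows $(\mb z_i,\mb x_i,y_i)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$ of $(\mb Z,\mb X,\mb Y)$ are $n$ i.i.d.\ samples from
\[
y=\be^\top\mb x+\epsilon_1,\qquad \mb x=\Th^\top\mb z+\boldsymbol\epsilon_2 .
\]

\begin{defn}[2SLS estimator]
Write $\mb S=\mb Z^\top\mb Z/n$, $\mb M=\mb Z^\top\mb X/n$ and $\mb s=\mb Z^\top\mb Y/n$. Then
\[
\hTh=\mb S^{-1}\mb M,\qquad \hH=\hTh^\top\mb S\hTh,\qquad \hbe=\hH^{-1}\hTh^\top\mb s .
\]
\end{defn}

A mean-zero random vector $\mb v$ is \emph{$\sigma$-sub-Gaussian} if $\mathbb E e^{\langle\mb u,\mb v\rangle}\le e^{\sigma^2\|\mb u\|^2/2}$ for all $\mb u$.

\begin{asp}\label{asp:iv}
$\Th\in\mathbb R^{q\times p}$ has rank $p$ (so $q\ge p$), $\mathbb E[\mb z\epsilon_1]=\mb 0$, and $\mathbb E[\mb z\boldsymbol\epsilon_2^\top]=\mb 0$.
\end{asp}

\begin{asp}\label{asp:sg}
$\mathbb E[\mb z\mb z^\top]=\mb I_q$, and $\mb z,\epsilon_1,\boldsymbol\epsilon_2$ are mean-zero and sub-Gaussian with parameters $\sigma_z,\sigma_1,\sigma_2$.
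\end{asp}

Both assumptions are in force throughout. This is the setting of \cite{ljbl}, where the conditions $\mathbb E[\mb z\boldsymbol\epsilon_2^\top]=\mb 0$ and $\sigma_{\min}(\Th)>0$ are implicit and are used in Lemmas D.3 and D.6.

\section{Algorithm and Theoretical Guarantees}

\texttt{DP-2S-GD} starts from $\Th^{(0)}=\mb 0$ and $\be^{(0)}=\mb 0$. For $t=0,\dots,T-1$ it sets
\begin{align*}
\Th^{(t+1)}&=\Th^{(t)}-\frac\eta n\sum_{i=1}^n\mathrm{CLIP}_\gamma\Big(\mb z_i(\mb z_i^\top\Th^{(t)}-\mb x_i^\top)\Big)+\eta\,\bXi^{(t)},\\
\be^{(t+1)}&=\be^{(t)}-\frac\alpha n\sum_{i=1}^n\mathrm{CLIP}_\gamma\Big(\Th^{(t)\top}\mb z_i(\mb z_i^\top\Th^{(t)}\be^{(t)}-y_i)\Big)+\alpha\,\bnu^{(t)} .
\end{align*}
Here $\mathrm{CLIP}_\gamma(\mb g)=\mb g\min\{1,\gamma/\|\mb g\|\}$. The matrices being clipped have rank at most one, so their spectral and Frobenius norms agree. The entries of $\bXi^{(t)}$ and $\bnu^{(t)}$ are fresh independent $\mathcal N(0,\lambda_1^2)$ and $\mathcal N(0,\lambda_2^2)$ variables. Given $\tau>0$ and budgets $\rho_1,\rho_2$, we use the parameters of \cite{ljbl}:
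\begin{equation}\label{eq:par}
L=\Big(\sqrt q+\sqrt{\tau+\log(nT)}\Big)^2,\qquad \gamma=c_0L,\qquad \lambda_j=\frac{2\gamma}{n}\sqrt{\frac T{\rho_j}}\quad(j=1,2).
\end{equation}
Each averaged gradient has sensitivity $2\gamma/n$, so composition of Gaussian mechanisms \cite{bun} makes the algorithm $(\rho_1+\rho_2)$-zCDP. Write $\rho_{\min}=\min\{\rho_1,\rho_2\}$.

\begin{thm}\label{thm:main}
Fix step sizes $0<\eta<2$ and $0<\alpha<2/\|\Th\|^2$, so that
\[
\kappa_0:=\max\big\{|1-\eta|,\ \|\mb I-\alpha\Th^\top\Th\|\big\}<1,
\]
and fix $r\in(\kappa_0,1)$. For each sufficiently large constant $c_0$ there is a constant $c_1$ with the following property. If
\begin{equation}\label{eq:n}
n\ge c_1\max\Big\{q+\tau,\ L^{3/2}\sqrt{T/\rho_{\min}}\Big\},
\end{equation}
then with probability at least $1-6e^{-\tau}$ no gradient is clipped and
\begin{equation}\label{eq:main}
\|\be^{(T)}-\hbe\|\lesssim r^T+\frac{L(\sqrt q+\sqrt\tau)}{n\sqrt{\rho_{\min}}}\sqrt T .
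\end{equation}
\end{thm}

Appendix~\ref{app:main} contains the proof. To compare with \cite{ljbl}, we recall its notation. With absolute constants $C_0,C_1$, let
\begin{gather*}
\delta=\frac{C_0\sigma_z^2(\sqrt q+\sqrt\tau)}{\sqrt n},\qquad
\psi=\frac{C_1\sigma_z\sigma_2\sqrt{pq}\,(\tau+\log(2pq))}{\sqrt n\,(1-\delta)^2},\\
\underline\gamma=(1-\delta)^2(\sigma_{\min}(\Th)-\psi)^2,\qquad
\bar\gamma=(1+\delta)^2(\|\Th\|+\psi)^2 .
\end{gather*}
In terms of $J_1=[(1-\delta)^2,(1+\delta)^2]$ and $J_2=[\underline\gamma/2,\ \bar\gamma+\underline\gamma/2]$, its contraction rate is
\[
\kappa(\tau)=\max\Big\{\max_{x\in J_1}|1-\eta x|,\ \max_{x\in J_2}|1-\alpha x|\Big\}.
\]
For a small constant $\epsilon>0$, \cite[Theorem 3.1]{ljbl} assumes
\begin{equation}\label{eq:hyp}
\begin{gathered}
0<\eta<\frac2{(1+\delta)^2},\qquad 0<\alpha<\frac4{2\bar\gamma+\underline\gamma},\qquad
T\lesssim\frac{\rho_1n^{2-\epsilon}}{p(\sqrt q+\sqrt\tau)^6},\\
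n\ge c_1\max\Big\{pq(\tau+\log(pq))^2,\ \frac{(\sqrt q+\sqrt\tau)^3}{\sqrt{\rho_{\min}}}\Big\},
\end{gathered}
\end{equation}
and asserts that, with probability $1-c_2e^{-\tau}$,
\begin{equation}\label{eq:printed}
\|\be^{(T)}-\hbe\|\lesssim\kappa(\tau)^{T/2}+\frac{\sqrt p(\sqrt q+\sqrt\tau)^3}{n\sqrt{\rho_{\min}}}\sqrt T+\frac{\sqrt{pq}\,(\tau+\log(pq))}{\sqrt n}.
\end{equation}
Its proof takes $\log T$ to grow more slowly than every power of $n$, and on that ground replaces $L$ by $(\sqrt q+\sqrt\tau)^2$ (see the footnote in Appendix C, and Appendix E.1, of \cite{ljbl}). It also invokes the no-clipping result \cite[Lemma D.1]{ljbl}. With the logarithm kept, that lemma requires
\begin{equation}\label{eq:rho2}
n\ge c_1L^{3/2}\sqrt{T/\rho_2},
\end{equation}
which does not follow from \eqref{eq:hyp}.

\begin{coro}[The theorem of \cite{ljbl}]\label{cor:orig}
Assume \eqref{eq:hyp} and $\log T\lesssim n^{\epsilon/4}$, with $c_0$ and then $c_1$ sufficiently large. With probability at least $1-7e^{-\tau}$:
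\begin{itemize}
\item[(i)] if \eqref{eq:rho2} holds, then
\[
\|\be^{(T)}-\hbe\|\lesssim\kappa(\tau)^{T/2}+\frac{L(\sqrt q+\sqrt\tau)}{n\sqrt{\rho_{\min}}}\sqrt T;
\]
\item[(ii)] if \eqref{eq:rho2} fails, then $\|\be^{(T)}-\hbe\|\lesssim L^3T/(n^2\rho_2)$.
\end{itemize}
\end{coro}

The hypotheses are matched in Appendix~\ref{app:cor}. Part (i) covers the range treated by the proof in \cite{ljbl}. Part (ii) is an addition.

\begin{rmk}
If the logarithm in $L$ is dropped as in \cite{ljbl}, part (i) is \eqref{eq:printed} without the factor $\sqrt p$ and without the third term. If nothing is dropped, part (i) still gives \eqref{eq:printed} exactly as printed whenever
\[
\log(nT)\lesssim\sqrt p\,(q+\tau)\qquad\text{or}\qquad T\log^2(nT)\lesssim p\,n\,\rho_{\min}.
\]
Indeed, we may take $\tau\ge1$, and $L\lesssim q+\tau+\log(nT)$. The contribution of $\log(nT)$ is then absorbed by the second or the third term of \eqref{eq:printed}, respectively.
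\end{rmk}

\begin{rmk}
We do not prove that \eqref{eq:hyp} alone implies \eqref{eq:printed}, because this is false. Appendix~\ref{app:lower} gives one example in which \eqref{eq:rho2} holds and \eqref{eq:printed} fails by a factor $\log n$. In a second example, \eqref{eq:rho2} fails and \eqref{eq:printed} fails by a power of $n$.
\end{rmk}

\begin{rmk}
Step 1 of our proof gives $\|\hbe-\be\|\lesssim\sqrt{(q+\tau)/n}$. Adding this to \eqref{eq:main} bounds $\|\be^{(T)}-\be\|$. So the loss of $\sqrt p$ relative to 2SLS, attributed to the algorithm in \cite[Remark 3.8]{ljbl}, comes from the analysis. That analysis bounds $\Th^{(t)\top}\mb Z^\top(\mb Z\hTh\hbe-\mb Y)$ by a product of norms, although this vector vanishes when $\Th^{(t)}=\hTh$.
\end{rmk}

\section{Conclusion}

The analysis of \texttt{DP-2S-GD} reduces to two scalar inequalities. A single boundedness estimate for them rules out clipping and makes them linear. The resulting error, measured from the 2SLS estimator, has only an optimization term and a privacy term. We have not addressed whether the privacy term has the best possible dependence on $q$.

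\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Step 1 is the only probabilistic step, and it uses only the standard bound on sample covariance matrices (Lemma~\ref{lem:cov}). Step 2 derives the two recursions, Step 3 shows that their solutions are bounded, and Step 4 solves them. No constant in the proof depends on $c_0$ or $c_1$. We may therefore choose $c_0$ first, as Step 3 requires, and $c_1$ afterwards.

\begin{proof}
\textbf{Step 1: The good event.} The vector $\mb w_i=(\mb z_i,\mb x_i,y_i)$ has dimension at most $3q$. It is a sum of images of $\mb z_i$, $\epsilon_{1,i}$ and $\boldsymbol\epsilon_{2,i}$ under linear maps of norm $O(1)$, so it is $O(1)$-sub-Gaussian by H\"older's inequality. Its sample covariance contains $\mb S,\mb M,\mb s$ as blocks, with means $\mb I,\Th,\Th\be$.

Apply Lemma~\ref{lem:cov} to the whole sample with $u=\tau$, to each $\mb w_i$ alone with $u=\tau+\log n$, and to the columns of $\bXi^{(T-k)}$ and the vector $\bnu^{(T-k)}$ with $u=\tau+2\log k$. Except with probability $(2+2\sum_kk^{-2})e^{-\tau}\le6e^{-\tau}$, we obtain
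\begin{gather}
\|\mb S-\mb I\|+\|\mb M-\Th\|+\|\mb s-\Th\be\|\lesssim\Delta:=\sqrt{\frac{q+\tau}n},\qquad \max_i\|\mb w_i\|^2\lesssim L,\label{eq:data}\\
\|\bXi^{(T-k)}\|\lesssim\lambda_1\sqrt{q+\tau+\log k},\qquad \|\bnu^{(T-k)}\|\lesssim\lambda_2\sqrt{q+\tau+\log k}\qquad(1\le k\le T).\label{eq:noise}
\end{gather}
We work on this event. Since $\Delta\le c_1^{-1/2}$ is small and $\sigma_{\min}(\Th)>0$, the quantities $\hTh,\hH,\hbe$ lie within $O(\Delta)$ of $\Th,\Th^\top\Th,\be$. With $\kappa_1=(\kappa_0+r)/2$ and $c_1$ large, it follows that
\begin{equation}\label{eq:contr}
\|\mb I-\eta\mb S\|\le\kappa_1,\qquad\|\mb I-\alpha\hH\|\le\kappa_1,\qquad\|\mb S\|,\ \|\mb s\|,\ \|\hTh\|,\ \|\hbe\|\lesssim1 .
\end{equation}
Put $\lambda=\max\{\lambda_1,\lambda_2\}$, $\xi_t=\eta\|\bXi^{(t)}\|+\alpha\|\bnu^{(t)}\|$ and $\mu=\max_{t<T}\xi_t$. By \eqref{eq:noise} and \eqref{eq:n}, we have $\mu\lesssim\lambda\sqrt L\le2c_0/c_1$. So the choice of $c_1$ makes $\mu$ smaller than any given constant. In particular, we take $\mu\le1$.

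\medskip\noindent
\textbf{Step 2: Two scalar recursions.} Run the algorithm \emph{without clipping} on the same data and noise, and set $a_t=\|\Th^{(t)}-\hTh\|$ and $b_t=\|\be^{(t)}-\hbe\|$. Then $a_0,b_0\lesssim1$. The first-stage gradient is $\mb S(\Th^{(t)}-\hTh)$, so
\begin{equation}\label{eq:a}
a_{t+1}\le\kappa_1a_t+\xi_t,\qquad\text{and hence}\qquad a_t\lesssim\kappa_1^t+\mu\lesssim1 .
\end{equation}
The second-stage gradient at $(\mb A,\mb v)$ is $\mb A^\top(\mb S\mb A\mb v-\mb s)$. Because $\hTh^\top\mb s=\hH\hbe$,
\begin{equation}\label{eq:id}
\mb A^\top(\mb S\mb A\mb v-\mb s)=\hH(\mb v-\hbe)+(\mb A-\hTh)^\top(\mb S\mb A\mb v-\mb s)+\hTh^\top\mb S(\mb A-\hTh)\mb v .
\end{equation}
At $(\Th^{(t)},\be^{(t)})$, the last two terms have norm $O(a_t(1+b_t))$ by \eqref{eq:contr} and \eqref{eq:a}. Therefore
\begin{equation}\label{eq:b}
b_{t+1}\le\kappa_1b_t+Ca_t(1+b_t)+\xi_t .
\end{equation}

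\noindent
\textbf{Step 3: The iterates are bounded, so nothing is clipped.} Let $B_t=\max\{1,b_t\}$. Substituting $a_t\lesssim\kappa_1^t+\mu$ and $\xi_t\le\mu$ into \eqref{eq:b} gives
\[
b_{t+1}\le(\kappa_1+C'\mu+C'\kappa_1^t)B_t\le(1+C'\kappa_1^t)B_t ,
\]
once $\mu\le(1-\kappa_1)/C'$. The right side is at least $1$, so it also bounds $B_{t+1}$. Thus
\[
B_t\le B_0\prod_{j\ge0}(1+C'\kappa_1^j)\le B_0\,e^{C'/(1-\kappa_1)}\lesssim1\qquad(t\le T).
\]
All $\Th^{(t)}$ and $\be^{(t)}$ now have norm $O(1)$, so every per-sample gradient in either stage has norm $O(\|\mb w_i\|^2)=O(L)$. This is at most $\gamma=c_0L$ when $c_0$ is large. By induction on $t$, the clipped run equals the unclipped run.

\medskip\noindent
\textbf{Step 4: The rate.} As $b_t\lesssim1$, inequality \eqref{eq:b} becomes $b_{t+1}\le\kappa_1b_t+C''a_t+\xi_t$. Set $K=C''/(r-\kappa_1)$ and $V_t=b_t+Ka_t$. Adding $K$ times the recursion in \eqref{eq:a} gives
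\[
V_{t+1}\le rV_t+(1+K)\xi_t .
\]
Iterating and using \eqref{eq:noise},
\[
b_T\le V_T\lesssim r^T+\lambda\sum_{k\ge1}r^{k-1}\sqrt{q+\tau+\log k}\lesssim r^T+\lambda\sqrt{q+\tau}.
\]
Since $\lambda=2c_0L\sqrt{T/\rho_{\min}}/n$, this is \eqref{eq:main}.
\end{proof}

\section{Supporting Lemma}

\begin{lemma}[Sample covariance bound, {\cite[Theorem 6.5]{wainwright}}]\label{lem:cov}
There is an absolute constant $C$ such that the following holds. Let $m\ge1$, let $\mb v_1,\dots,\mb v_m\in\mathbb R^d$ be i.i.d., mean-zero and $\sigma$-sub-Gaussian with covariance $\boldsymbol\Sigma$, and let $u\ge0$. With probability at least $1-e^{-u}$,
\[
\Big\|\frac1m\sum_{i=1}^m\mb v_i\mb v_i^\top-\boldsymbol\Sigma\Big\|\le C\sigma^2\Big(\sqrt{\frac{d+u}m}+\frac{d+u}m\Big).
\]
\end{lemma}

Since $\|\boldsymbol\Sigma\|\le\sigma^2$, on the same event the matrix with columns $\mb v_1,\dots,\mb v_m$ has norm at most an absolute constant times $\sigma\sqrt{m+d+u}$. This is the form used for $\mb w_i$, $\bXi^{(t)}$ and $\bnu^{(t)}$ in Step 1.

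\section{Proof of Corollary \ref{cor:orig}}\label{app:cor}

\begin{proof}
The claim is empty for $\tau<1$, so let $\tau\ge1$. Then \eqref{eq:hyp} gives $n\ge c_1q\tau\ge c_1(q+\tau)/2$. For large $c_1$ it also gives $\delta\le1/2$ and $\psi\le\sigma_{\min}(\Th)/2$.

Hence $J_1$ contains $1$ and $J_2$ contains the spectrum of $\Th^\top\Th$. It follows that $\kappa_0\le\kappa(\tau)<1$, so the step sizes are admissible in Theorem~\ref{thm:main}. The endpoints of $J_2$ have ratio at least $3$, which forces $\kappa(\tau)\ge1/2$. The constant $r=\sqrt{\max\{\kappa_0,1/2\}}$ therefore lies in $(\kappa_0,1)$ and satisfies $r^T\le\kappa(\tau)^{T/2}$.

Next, $L\lesssim(\sqrt q+\sqrt\tau)^2n^{\epsilon/4}$, so the condition on $T$ in \eqref{eq:hyp} gives
\[
\frac{L^{3/2}\sqrt{T/\rho_1}}n\lesssim n^{3\epsilon/8-\epsilon/2}\le c_1^{-\epsilon/8}.
\]
Thus, when the constant in \eqref{eq:hyp} is large enough, \eqref{eq:n} holds with $\rho_1$ in place of $\rho_{\min}$. If \eqref{eq:rho2} holds too, Theorem~\ref{thm:main} gives (i). Otherwise $\lambda_2^2L=4c_0^2L^3T/(n^2\rho_2)\gtrsim1$, and Proposition~\ref{prop:small} gives (ii).
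\end{proof}

\section{Additional Discussions}

\subsection{Both corrections are necessary}\label{app:lower}

\begin{prop}\label{prop:lower}
Let $p=1$ and $\lambda_2>0$. For every $R>0$ and $1\le k\le T$,
\[
\Pr\big(|\be^{(T)}-\hbe|\le R\big)\le\frac{R+\alpha(k-1)\gamma}{\alpha\lambda_2\sqrt k}.
\]
\end{prop}

\begin{proof}
Write $\be^{(T)}-\hbe=U+W+D$, where
\[
U=\be^{(T-k+1)}-\alpha\bnu^{(T-k)}-\hbe,\qquad W=\alpha\sum_{t=T-k}^{T-1}\bnu^{(t)},
\]
and $D$ is the sum of the last $k-1$ clipped gradient steps. Since $|D|\le\alpha(k-1)\gamma$, the event implies $|U+W|\le R+\alpha(k-1)\gamma$. The Gaussian variable $W$ is independent of $U$, and its density is at most $1/(2\alpha\lambda_2\sqrt k)$.
\end{proof}

Take $p=q=1$, $\Th=1$, Gaussian data, $\eta=\alpha=1$, $\rho_1=1$ and $T=n$. Fix $\epsilon<1$ and any constants $c_0,c_1,c_2$. Fix $\tau$ with $c_2e^{-\tau}\le1/2$, and let $n\to\infty$. Then $\kappa(\tau)\to1/2$ and $\gamma\asymp\log n$. In both examples below, \eqref{eq:hyp} holds for large $n$.

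\begin{itemize}
\item \textbf{The logarithm.} Let $\rho_2=1$, so that \eqref{eq:rho2} holds. The right side of \eqref{eq:printed} is $O(n^{-1/2})$, while $\lambda_2\asymp n^{-1/2}\log n$. By Proposition~\ref{prop:lower} with $k=1$, inequality \eqref{eq:printed} holds with probability only $O(1/\log n)$. The same estimate shows that Corollary~\ref{cor:orig}(i) has the correct order here.

\item \textbf{The condition on $\rho_2$.} Let $\rho_2=n^{-3/2}$. The right side of \eqref{eq:printed} is $O(n^{1/4})$, and $\lambda_2=2\gamma n^{1/4}$. For any $0<a<1/2$, take $R=k=\lceil n^a\rceil$. The error then exceeds $n^a$ with probability $1-O(n^{a/2-1/4})$, so no power of $\log n$ repairs \eqref{eq:printed}. Corollary~\ref{cor:orig}(ii) gives $O(n^{1/2}\log^3n)$, which has the correct exponent.
\end{itemize}

\subsection{Small second-stage budgets}\label{app:small}

When \eqref{eq:rho2} fails, the second stage may be clipped. Its iterates still drift toward $\hbe$.

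\begin{prop}\label{prop:small}
In the setting of Theorem~\ref{thm:main}, assume \eqref{eq:n} only with $\rho_1$ in place of $\rho_{\min}$. For every $\rho_2>0$, with probability at least $1-7e^{-\tau}$,
\[
\|\be^{(T)}-\hbe\|\lesssim1+\lambda_2^2L .
\]
\end{prop}

\begin{proof}
Work on the event \eqref{eq:data}--\eqref{eq:contr}, and let $a_t,b_t$ be the errors of the clipped run. The first stage does not involve $\be^{(t)}$. The arguments of Steps 2 and 3, applied to that stage alone, show that it is never clipped and that $a_t\lesssim\kappa_1^t+c_0/c_1$.

Write the second-stage update as $\be^{(t+1)}=G_t(\be^{(t)})+\alpha\bnu^{(t)}$. Clipping truncates each scalar residual $\mb z_i^\top\Th^{(t)}\mb v-y_i$ to an interval that does not depend on $\mb v$. Truncation is nondecreasing and $1$-Lipschitz, so for all $\mb v,\mb v'$,
\[
G_t(\mb v)-G_t(\mb v')=(\mb I-\alpha\mb Q)(\mb v-\mb v')\quad\text{for some }\ \mb 0\preceq\mb Q\preceq\Th^{(t)\top}\mb S\Th^{(t)} .
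\]
By \eqref{eq:contr}, $\alpha\|\mb Q\|\le1+\kappa_1+O(a_t)$. On the unit ball around $\hbe$ nothing is clipped when $c_0$ is large, and there \eqref{eq:id} gives $\|G_t(\mb v)-\hbe\|\le\kappa_1+O(a_t)$. These facts imply $\|G_t(\mb v)-\hbe\|\lesssim1+\|\mb v-\hbe\|$ for all $t$ and $\mb v$.

Put $h=(1-\kappa_1)/2$. For large $c_1$ and all $t$ beyond a constant $t_0$, the same facts show that $G_t$ is $1$-Lipschitz and maps the unit ball around $\hbe$ into the concentric ball of radius $1-h$. Comparing $\mb v$ with its projection onto the unit ball gives
\begin{equation}\label{eq:drift}
\|G_t(\mb v)-\hbe\|\le\max\{1,\|\mb v-\hbe\|\}-h\qquad(t>t_0).
\end{equation}

Let $\mb d_t=G_t(\be^{(t)})-\hbe$ and $\zeta_t=\alpha\langle\mb d_t/\|\mb d_t\|,\bnu^{(t)}\rangle$, using a fixed unit vector if $\mb d_t=\mb 0$. Since $\mb d_t$ is determined before $\bnu^{(t)}$ is drawn, the $\zeta_t$ are, unconditionally, i.i.d.\ $\mathcal N(0,\alpha^2\lambda_2^2)$. Except with a further probability $Te^{-L}\le e^{-\tau}$, the last $k$ of them sum to at most $\alpha\lambda_2\sqrt{2kL}$ for every $k\le T$.

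Let $N=\alpha\max_t\|\bnu^{(t)}\|\lesssim\lambda_2\sqrt L$. For $t\le t_0$, induction gives $\|\mb d_t\|\lesssim1+N$. We can therefore choose $R\lesssim1+N^2$ such that $R\ge1+N^2/h$ and $R\ge\|\mb d_t\|$ for all $t\le t_0$. Let $j<T$ be the last index with $\|\mb d_j\|\le R$. For $j<t<T$ we have $t>t_0$ and $\|\mb d_t\|>R\ge1$, so \eqref{eq:drift} yields $\|\mb d_t\|\le b_t-h$. Hence
\[
b_{t+1}=\|\mb d_t+\alpha\bnu^{(t)}\|\le\|\mb d_t\|+\zeta_t+\frac{N^2}{2\|\mb d_t\|}\le b_t+\zeta_t-\frac h2 .
\]
Sum this over the $k=T-1-j$ such indices, starting from $b_{j+1}\le R+N$:
\[
b_T\le R+N+\alpha\lambda_2\sqrt{2kL}-\frac{kh}2\le R+N+\frac{\alpha^2\lambda_2^2L}h\lesssim1+\lambda_2^2L .\qedhere
\]
\end{proof}

\end{document}
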